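# Exponential Noise Stabilizes Engagement Games: A Characterization and Tight Welfare Bounds for Regular Serving Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Producers on online platforms adapt their content to the rule that decides what users see, and this adaptation need not settle. We study how to choose that rule when $n$ producers maximize user *engagement*. Call a rule *stable* if a pure Nash equilibrium exists for every user population, in every dimension. For *regular* rules (anonymous, strictly monotone in the scores, with continuous payoffs), we prove that stability is equivalent to having an exact potential. Softmax is unstable at every temperature, already in dimension five.

Exactly one regular stable rule always serves content of positive score when some is available: multiply each score by an independent exponential random variable and serve the largest. In dimension $2\le d\le n$, its equilibria lose an $O(\ln d/\ln n)$ fraction of the optimal welfare. Every regular stable rule loses an $\Omega(\ln d/\ln n)$ fraction at some equilibrium of some population. Finally, we determine the order of the best price of anarchy of a regular stable rule for all $n$ and $d$. For $d\ge n$ it is $(1+o(1))\ln\ln n$, attained by a rule that sometimes serves nothing.

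## 1 Introduction

A recommender system shapes the content it recommends. Producers are rewarded when users engage with their work, so they move toward whatever the platform's content-serving rule favors. The platform would like this competition to settle, and to settle on content that users value.

Acharya et al. (2025) model the competition as an *engagement game*, and their experiments show a tension between these two goals. Greedier serving raises user and producer utility, but best-response dynamics then fail to converge more often. They leave equilibrium existence and convergence without guarantees, and give empirical guidance on the softmax temperature.

In this work, we ask which serving rules guarantee an equilibrium, and how much welfare that guarantee costs. No choice of temperature gives the guarantee, but a different noise distribution does. If $v_i$ is producer $i$'s score and $Z_1,\dots,Z_n$ are independent standard exponentials, the linear-proportional rule serves the producer maximizing $v_i/Z_i$. We serve the producer maximizing $v_iZ_i$.

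**Summary of contributions**

- In Section 2, we introduce the model. A rule is *stable* if every user population, in every dimension, admits a pure Nash equilibrium.
- In Section 3, we show that a regular rule (Assumption 3.1) is stable if and only if it has a potential. The exponential rule is the only regular stable rule that serves positive-score content whenever it can. Softmax is unstable for every temperature and every $n\ge2$, and the linear-proportional rule is unstable for every $n\ge3$.
- In Section 4, we find the asymptotic price of anarchy of the exponential rule in every dimension. For fixed $d$, its equilibria approach optimal welfare as $n$ grows. Linear-proportional serving and fixed-temperature softmax do not have this property.
- In Section 5, we optimize over all regular stable rules, including those that may serve nothing. The best price of anarchy in dimension $d$ is
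$$1+\Theta\!\left(\ln\frac{\ln(en)}{\ln(en/m)}\right),\qquad m=\min\{n,d\},$$
with absolute implied constants. In particular, the fraction of welfare lost by the exponential rule is within a constant factor of the smallest possible in this class.

### 1.1 Related work

**Exposure games** Hron et al. (2023) and Jagadeesan et al. (2023) study producers who choose content vectors to maximize exposure. The closest work to ours is Ben-Porat and Tennenholtz (2018). They prove that, with exposure rewards, no rule is fair, stable and always serves content. Their Shapley mediator gains stability by withholding content, and its user price of anarchy is unbounded. The exponential rule satisfies their fairness axioms and always serves when some score is positive, so their impossibility does not extend to engagement. Madmon et al. (2025) and Dekel et al. (2026) obtain potential games for exposure from rules that are affine in the scores.

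**Engagement games** We use the model of Acharya et al. (2025). Ben-Porat et al. (2019) prove convergence under greedy serving when each user wants a single topic, and exhibit improvement cycles for some scoring rules. Yao et al. (2023a) bound the price of anarchy of top-$K$ recommendation over coarse correlated equilibria, without requiring pure equilibria. In related models, non-existence is known for proportional sharing with player-specific weights (Xu et al., 2024) and for softmax at small temperatures (Wei et al., 2026). Our counterexamples have identical producers and cover all temperatures.

**Mechanism design** Yao et al. (2023b) obtain potential games by designing producers' rewards. We keep rewards equal to engagement and design only the serving probabilities. The rule in Appendix A.2 modifies their potentials, which include rank-weighted sums of scores. Our welfare upper bounds use smoothness arguments (Roughgarden, 2015).

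**Cost sharing and contests** Chen et al. (2010) and Gopalakrishnan et al. (2014) show that potentials are necessary for guaranteed equilibria in cost sharing, where players have arbitrary individual action sets. Our characterization is in their spirit, but our producers share one convex strategy set. The exponential rule is a known choice model, the reverse lottery contest of Fu et al. (2014). For fixed scores it is also a weighted Shapley value with weights $1/v_i$, and identity (2) below is then the weighted potential formula of Hart and Mas-Colell (1989). Kollias and Roughgarden (2015) use such values to stabilize weighted congestion games. Here the weights depend on both the strategy and the user. Our observation is that the engagement reward cancels them exactly.

## 2 Our model

Throughout, $n,d\ge2$. We write
$$m=\min\{n,d\},\qquad \Lambda=\ln(en),\qquad H_n=\sum_{r=1}^n\frac1r\le\Lambda .$$

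**Producer model** Each producer $i\in[n]$ chooses $s_i\in\mathcal S=\{s\in\mathbb R^d_{\ge0}:\|s\|_1\le1\}$. We call this the *full game*. In the *basis game*, producers are restricted to $\mathcal B=\{e_1,\dots,e_d\}$.

**User model** A population is a finite list $c_1,\dots,c_K\in[0,1]^d$, with repetitions allowed. User $k$ gives producer $i$ the *score* $v^k_i=c_k^\top s_i$. The population is *normalized* if $\|c_k\|_1\le1$ for all $k$, as in Acharya et al. (2025). Remark 3.5 explains the effect of this restriction.

**Content-serving rules** A rule is a map $p:[0,1]^n\to[0,1]^n$ with $\sum_ip_i(v)\le1$. It shows producer $i$ to a user with score vector $v$ with probability $p_i(v)$. All rules are anonymous: permuting the scores permutes the probabilities. We refer to four examples.

1. *Softmax* has $p_i\propto e^{v_i/\tau}$ for a temperature $\tau>0$.
2. *Top-$k$ softmax* applies softmax to the $k$ highest scores, breaking ties uniformly. For $k=1$ it is *greedy* serving.
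3. *Linear-proportional* serving has $p_i\propto v_i$, with $p(0)=0$.
4. The *exponential rule* draws independent standard exponentials $Z_1,\dots,Z_n$ and has
$$p^E_i(v)=\Pr[v_iZ_i>M_{-i}],\qquad M_{-i}=\max_{j\ne i}v_jZ_j .$$

A rule is *non-wasteful* if $\sum_{i:v_i>0}p_i(v)=1$ for all $v\ne0$. We identify rules that differ only at $v=0$.

**Producer utilities** Let $g_i(v)=v_ip_i(v)$. Producer $i$'s utility is $u_i(s)=\sum_kg_i(v^k)$. A pure Nash equilibrium (NE) is a profile at which no producer gains by deviating. A coarse correlated equilibrium (CCE) is a distribution over profiles at which no fixed deviation gains in expectation.

**User utilities** A user's expected utility is $W(v)=\sum_ig_i(v)$. The welfare is $U(s)=\sum_kW(v^k)=\sum_iu_i(s)$, and the benchmark is
$$\mathrm{OPT}=\max_{s\in\mathcal S^n}\sum_k\max_iv_i^k .$$
The price of anarchy $\mathrm{PoA}_d(p)$ is the supremum of $\mathrm{OPT}/U(s)$ over nonzero populations in dimension $d$ and pure NE $s$ of the full game.

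**Definition 2.1.** A rule is *stable* if the full game has a pure NE for every dimension and every population. It is *basis-stable* if the same holds for the basis game. It is a *potential rule* if there is a function $\Phi$ with $\Phi(0)=0$ and
$$g_i(v)=\Phi(v)-\Phi(0,v_{-i})\qquad\text{for all }i,v. \tag{1}$$

## 3 Equilibrium Existence

Our main assumption says that better content helps its producer and hurts the others.

**Assumption 3.1 (Regularity).** For every $i$:

1. $g_i$ is continuous.
2. $p_i$ is nondecreasing in $v_i$, and strictly increasing if $v_{-i}\ne0$.
3. If $v_i>0$, then $p_i$ is strictly decreasing in each $v_j$, $j\ne i$.

Softmax and linear-proportional serving are regular. For the basis game we need much less.

**Assumption 3.2 (Clone aversion).** Let $\pi_r=p_1(\tfrac12,\dots,\tfrac12,0,\dots,0)$, with $r$ entries equal to $\frac12$. Then $\pi_1>\dots>\pi_n>0$.

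Regular rules are clone-averse. So are all non-wasteful rules, for which $\pi_r=1/r$.

**Theorem 3.3.**

(a) *A regular rule is stable if and only if it is a potential rule. A clone-averse rule is basis-stable if and only if it is a potential rule.*

(b) *The exponential rule is regular, non-wasteful and stable, and it is the only such rule. It is also the only non-wasteful basis-stable rule.*

(c) *Under the exponential rule, every sequence of strictly improving unilateral moves in the basis game is finite, and every pure NE of the basis game is a pure NE of the full game. In either game, a sequence of unilateral moves that each gain more than $\varepsilon\,\mathrm{OPT}/n$ has length at most $n\ln(en)/\varepsilon$.*

Thus the best-response heuristic of Acharya et al., run without its iteration cap, always finds an equilibrium under the exponential rule. The usual rules admit no such guarantee.

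**Corollary 3.4.** *In each of the following cases, some normalized population of dimension at most five has no pure NE:*

- *the full game under softmax, for any $n\ge2$ and $\tau>0$;*
- *the full game under linear-proportional serving, for any $n\ge3$;*
- *the basis game under top-$k$ softmax, for any $n\ge2$, $1\le k\le n$ and $\tau>0$.*

For $n=2$, the linear-proportional and exponential rules coincide.

**Remark 3.5.** Suppose stability is required only for normalized populations. The proof below then gives (1), and the uniqueness in (b), on the set $\{v:\|v\|_1\le1\}$. The lower bounds of Section 5 use only normalized populations whose score vectors lie in this set, so they still hold.

### 3.1 Proof of Theorem 3.3

**Potential rules** Under (1), a unilateral deviation changes the deviator's utility and
$$P(s)=\sum_k\Phi(v^k)$$
by the same amount. Every maximizer of $P$ is therefore a pure NE (Monderer and Shapley, 1996). Switching on the coordinates one at a time gives
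$$\Phi(v)=\sum_ig_i(v_1,\dots,v_i,0,\dots,0).$$
So $\Phi\ge0$, and $\Phi$ is continuous if the rule is regular. A maximizer exists in the basis game, and in the full game for regular rules. This proves both "if" statements of (a).

For the converse, let $\theta_{ij}(v)=g_i(0,v_{-j})-g_i(v)$ be the harm that $j$ does to $i$. Here $(0,v_{-j})$ is $v$ with coordinate $j$ set to zero. The next claim is the balanced-contributions criterion of Myerson (1980) and Hart and Mas-Colell (1989).

**Claim 3.6.** *If $\theta_{ij}(v)=\theta_{ji}(v)$ for all $v$ and $i\ne j$, then $p$ is a potential rule.*

*Proof.* Switch on the coordinates of $v$ in some order, and add up each producer's payoff at the moment it enters. Exchanging two consecutive producers $i,j$ changes the sum by $\pm(\theta_{ij}-\theta_{ji})$, evaluated just after both have entered. Hence the sum does not depend on the order. Call it $\Phi(v)$. Letting $i$ enter last gives (1). ∎

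**A game without equilibrium** By Claim 3.6 and anonymity, the following completes part (a).

**Claim 3.7.** *Suppose $\theta_{12}(v)\ne\theta_{21}(v)$, and $v_3,\dots,v_n$ take $q-2$ distinct values. If $p$ is regular, some population in dimension $q+2$ has no pure NE in the full game. If $p$ is clone-averse, the same holds for the basis game. The population is normalized if $\|v\|_1\le1$.*

*Proof.* Let the distinct values be $w_3,\dots,w_q$, with multiplicities $n_3,\dots,n_q$, and put $n_1=n_2=1$. We group the features into $q$ classes. Class $j\in\{1,2\}$ has two features, $(j,0)$ and $(j,1)$. Every other class has one. There are three kinds of users, and their unspecified coordinates are zero.

- *Anchors.* For each class $j$, there are $\lceil T/\pi_{n_j+1}\rceil$ users with weight $\frac12$ on every feature of class $j$. Here $T$ is a large integer.
- *Purists.* For each $j\in\{1,2\}$ and $\alpha\in\{0,1\}$, one user has weight $\frac13$ on $(j,\alpha)$ and on both features of class $3-j$.
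- *Cycle users.* For each $(\alpha,\beta)\in\{0,1\}^2$, one user has weight $w_j$ on each class $j\ge3$. Its weights on $(1,\alpha)$ and $(2,\beta)$ are $(v_1,v_2)$ if $\alpha=\beta$, and $(v_2,v_1)$ otherwise.

Call a profile *aligned* if, for each $j$, exactly $n_j$ producers put mass one on class $j$.

*Step 1: the anchors force alignment.* Consider the *anchor game*, with one anchor per class $j$, counted with weight $2/\pi_{n_j+1}$, and no other users. We show that each of its pure NE is aligned.

Let $y_{ij}$ be the mass that producer $i$ puts on class $j$. Its utility is
$$\sum_jy_{ij}\,p_i(y_{1j}/2,\dots,y_{nj}/2)/\pi_{n_j+1}.$$
Let $b_{ij}>0$ be its utility from instead putting mass one on class $j$. For a regular rule, the displayed utility is at most $\sum_jy_{ij}b_{ij}\le\max_jb_{ij}$. At an NE both inequalities are equalities. Hence every producer has total mass one. By strict monotonicity, a producer with $0<y_{ij}<1$ is also the only one using class $j$. Both facts are automatic in the basis game.

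Suppose some class $j$ has total mass above $n_j$. It then holds at least $n_j+1$ producers of mass one, each with utility at most $1$. Since the total mass is $n=\sum_jn_j$, some class $j'$ has mass below $n_{j'}$. There are two cases.

- Class $j'$ holds $r<n_{j'}$ producers of mass one. Moving there earns $\pi_{r+1}/\pi_{n_{j'}+1}>1$.
- Class $j'$ holds one producer of fractional mass. By regularity, moving there earns more than $\pi_2/\pi_{n_{j'}+1}\ge1$.

Both contradict equilibrium. So every class $j$ has mass exactly $n_j\ge1$. This excludes fractional masses, and the profile is aligned.

*Step 2: aligned producers play matching pennies.* In an aligned profile, let producers 1 and 2 be those in classes 1 and 2. In the *reduced game*, they distribute their mass within their own classes, the other producers stay fixed, and only purists and cycle users count. We show that it has no pure NE.

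Let producer 1 play $(\lambda_0,\lambda_1)$ with both entries positive, which can happen only in the full game. Each user is either constant on class 1, or has some weight $y$ on one feature $(1,\alpha)$ and zero on the other. In the second case it contributes $g_1(\lambda_\alpha y,\cdot)\le\lambda_\alpha g_1(y,\cdot)$. The inequality is strict for the purists of class 1, because producer 2 has score $\frac13$ with them. One of the two features is therefore strictly better for producer 1. The same holds for producer 2.

It remains to consider profiles in which they play $(1,\alpha)$ and $(2,\beta)$. Their payoffs from the purists do not depend on $(\alpha,\beta)$. Write $\gamma(y,z)=g_1(y,z,v_3,\dots,v_n)$ and $C=\gamma(v_1,0)+\gamma(v_2,0)$. If $\alpha=\beta$, the cycle users pay producers 1 and 2, respectively,
$$\gamma(v_1,v_2)+\gamma(v_2,0)=C-\theta_{12}(v),\qquad \gamma(v_2,v_1)+\gamma(v_1,0)=C-\theta_{21}(v).$$
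If $\alpha\ne\beta$, these payoffs are exchanged. They are unequal, so the producer with the smaller one gains by switching features.

*Step 3: a large $T$ suffices.* Suppose that there is a pure NE $s^T$ for every $T$. Pass to a subsequence converging to some $s$. In the basis game, take it to be constant. Multiplying utilities by $2/T$ and taking limits shows that $s$ is an NE of the anchor game. So $s$ is aligned, and we relabel the producers as in Step 2.

At $s^T$, producer $i\in\{1,2\}$ can redistribute its mass on class $i$ in any fixed proportions (in the basis game, switch features). This changes no anchor's scores, so it cannot increase the producer's payoff from the other eight users. In the limit, $s$ is an NE of the reduced game, contradicting Step 2. ∎

**The exponential rule** Let $M=\max_iv_iZ_i$ and $\Phi_E(v)=\mathbb E M$. For $x>0$ and $y\ge0$,
$$\mathbb E(xZ_i-y)^+=xe^{-y/x}=x\Pr[xZ_i>y].$$
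Conditioning on $M_{-i}$ gives
$$\Phi_E(v)-\Phi_E(0,v_{-i})=\mathbb E(v_iZ_i-M_{-i})^+=v_ip_i^E(v). \tag{2}$$
So $p^E$ is a potential rule with a continuous, convex potential. It is clearly non-wasteful. For $v_i>0$ we have $p_i^E(v)=\mathbb E e^{-M_{-i}/v_i}>0$, while $p_i^E(v)=0$ for $v_i=0$. This gives the monotonicity in Assumption 3.1. The decrease in $v_j$ is strict because, after $v_j$ is raised, $j$ attains $M_{-i}$ with positive probability.

**Claim 3.8.** *Every potential rule satisfies $\Phi\le\Phi_E$. If it is non-wasteful, then $\Phi=\Phi_E$.*

*Proof.* Let $I\neq\emptyset$ be the support of $v$. Dividing (1) by $v_i$ and summing over $I$ gives
$$\Phi(v)\sum_{i\in I}\frac1{v_i}=\sum_{i\in I}p_i(v)+\sum_{i\in I}\frac{\Phi(0,v_{-i})}{v_i}.$$
The first sum on the right is at most $1$. It equals $1$ for non-wasteful rules, including $p^E$. Both statements follow by induction on $|I|$. ∎

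The potential determines a non-wasteful rule, so (a) and Claim 3.8 prove (b).

For (c), improving moves increase $P$, and $\mathcal B^n$ is finite. By (2), $u_i$ is nonnegative and convex in $s_i$, and it vanishes at $s_i=0$. Its maximum over $\mathcal S$ is therefore attained on $\mathcal B$. Finally, $\Phi_E(v)\le H_n\max_iv_i$, so $0\le P\le\Lambda\,\mathrm{OPT}$. This bounds the number of moves. ∎

### 3.2 Proof of Corollary 3.4

We apply Claim 3.7 with $v_3=\dots=v_n$ and $\|v\|_1\le1$.

Top-$k$ softmax is clone-averse. Indeed, $\pi_r=1/(r+(k-r)e^{-1/(2\tau)})$ for $r\le k$, and $\pi_r=1/r$ for $r\ge k$. Take $v=(y,z,0,\dots,0)$ with $y,z\in(0,\frac12)$. For $k\ge2$,
$$\theta_{12}(v)=\psi(y)\,\frac{(e^{y/\tau}-1)(e^{z/\tau}-1)}{e^{y/\tau}+e^{z/\tau}+k-2},\qquad \psi(y)=\frac{ye^{y/\tau}}{(e^{y/\tau}-1)(e^{y/\tau}+k-1)}.$$
The formula for $\theta_{21}(v)$ has $\psi(z)$ in place of $\psi(y)$. The function $\psi$ is positive and analytic on $(0,\infty)$, and tends to zero at infinity. It is therefore nonconstant on $(0,\frac12)$, and we can choose $\psi(y)\ne\psi(z)$. The case $k=n$ is softmax, which is regular. For $k=1$ and $y>z$, we have $\theta_{12}=0$ and $\theta_{21}=z$.

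For the linear-proportional rule, take $v=(y,z,w,\dots,w)$ with small positive entries and $y\ne z$. With $\sigma=(n-2)w>0$,
$$\theta_{12}(v)=\frac{yz}{y+z+\sigma}\cdot\frac{y}{y+\sigma}\ \ne\ \frac{yz}{y+z+\sigma}\cdot\frac{z}{z+\sigma}=\theta_{21}(v).\qquad∎$$

## 4 Welfare under the Exponential Rule

The exponential rule has no temperature to tune. Nevertheless, it is nearly efficient once there are many producers.

**Theorem 4.1.** *For all $n,d\ge2$,*
$$\mathrm{PoA}_d(p^E)\le1+\frac{1+\ln m}{\ln(en/m)}.$$
*As $n\to\infty$, uniformly in $d$,*
$$\mathrm{PoA}_d(p^E)=(1+o(1))\,\frac{\ln n}{\ln\big((n\ln n)/m\big)}.$$
*Both upper bounds also hold for CCE.*

The proof is in Appendix A.1.

**Interpretation of the bounds** A group of $r$ producers with score $x$ has a best perturbed score close to $x\ln r$. When two groups both have size $n^{1-o(1)}$, the one with the higher score almost always wins. The rule thus becomes greedier as the market grows. The first bound says that equilibria lose at most a $(1+\ln m)/(2+\ln n)$ fraction of $\mathrm{OPT}$.

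Softmax and linear-proportional serving do not improve in this way. Take two users, $(\frac23,\frac13)$ and $(\frac13,\frac23)$, so that $\mathrm{OPT}=\frac43$. Each producer's two scores sum to at most $1$. If every serving probability is at least $\beta/n$, then
$$\mathrm{OPT}-U\ge\sum_{k,i}p_i(v^k)\left(\tfrac23-v_i^k\right)\ge\beta/3 .$$
For softmax we can take $\beta=e^{-1/\tau}$. For the linear-proportional rule we can take $\beta=\frac12$ at any pure NE, since producers then use their full mass. Neither bound decreases with $n$.

By contrast, every CCE under greedy serving loses at most an $m/(n+m)$ fraction of $\mathrm{OPT}$ (Appendix A.1). We next show that no regular stable rule matches this.

## 5 Optimal Welfare under Stability

Let $R=\ln(en)/\ln(en/m)>1$.

**Theorem 5.1.** *Let $n,d\ge2$.*

(a) *Every regular stable rule satisfies $\mathrm{PoA}_d(p)\ge1+\dfrac{\ln m}{200\ln(en)}$.*

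(b) *If $R\ge6$, every regular stable rule satisfies $\mathrm{PoA}_d(p)\ge\ln R-\ln(2\ln\ln R)-1$.*

(c) *Some regular stable rule, which depends on $n$ and $d$ and may serve nothing, satisfies $\mathrm{PoA}_d(p)\le\big(1+\sqrt{5+\ln R}\big)^2$. This bound also holds for CCE.*

*Consequently, the infimum of $\mathrm{PoA}_d$ over regular stable rules is $1+\Theta(\ln R)$ with absolute constants, and is $(1+o(1))\ln R$ as $R\to\infty$.*

The table compares the two extreme regimes as $n\to\infty$.

| Rule | Price of anarchy, fixed $d$ | Price of anarchy, $d\ge n$ |
|---|---|---|
| Greedy (over CCE) | $1+O(1/n)$ | at most $2$ |
| Best regular stable rule | $1+\Theta(1/\ln n)$ | $(1+o(1))\ln\ln n$ |
| Exponential rule | $1+\Theta(1/\ln n)$ | $(1+o(1))\ln n/\ln\ln n$ |

The lower bounds share one idea. As users' weights increase, an efficient rule must keep moving traffic between producers. Each such move raises the potential, and Claim 3.8 caps the total rise. We track the *maximum* of the potential, so we never need to compute an equilibrium.

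### 5.1 Proof of Theorem 5.1

Part (c) is proved in Appendix A.2. The final statement follows from (a)–(c) and Theorem 4.1. For $R$ above a large absolute constant, use (b) and (c). For bounded $R$, use (a) and Theorem 4.1, together with
$$\frac{\ln m}{\ln(en)}=1-\frac1R\ge\frac{\ln R}{R},\qquad \frac{1+\ln m}{\ln(en/m)}\le3(R-1)\le3R\ln R .$$

**Preliminary properties of the potential** Fix a regular stable rule. By Theorem 3.3 it has a potential $\Phi$.

**Claim 5.2.** *If $w\le v$ coordinatewise, then*
$$\Phi(v)-\Phi(w)\ge\sum_i(v_i-w_i)\,p_i(v) \tag{3}$$
*and*
$$\Phi(v)-\Phi(w)\ge\sum_i\big(g_i(v)-g_i(w)\big)^+. \tag{4}$$

*Proof.* Raise the coordinates from $w$ to $v$ one at a time. At step $i$, the other coordinates form a vector $z$ with $w_{-i}\le z\le v_{-i}$, and $\Phi$ increases by $g_i(v_i,z)-g_i(w_i,z)$. By monotonicity, this is at least
$$(v_i-w_i)p_i(v_i,z)\ge(v_i-w_i)p_i(v)\ge0.$$
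It is also at least $g_i(v)-g_i(w)$, since $g_i(v_i,z)\ge g_i(v)$ and $g_i(w_i,z)\le g_i(w)$. Now sum over $i$. ∎

Below we describe a population by a random user whose distribution has finite support and rational probabilities. Such a distribution is the uniform distribution on a finite list. We normalize $P$, $U$ and $\mathrm{OPT}$ per user, and write $P^*=\max_sP(s)$. Unused features have weight zero.

**Proof of (a)** Let $J=\lfloor\log_2m\rfloor$, $L=\lfloor16\Lambda/J\rfloor\ge1$ and $\delta=1/(8L)$. Suppose for contradiction that every pure NE in dimension $d$ has $U\ge(1-\delta)\mathrm{OPT}$.

Order $2^J$ fixed features uniformly at random, and let $G_j$ be the first $2^j$ of them. For $1\le\ell\le L$ and $0\le j\le J$, define the random user
$$c^{\ell,j}=\frac{(\ell-1)\mathbf 1_{G_J}+\mathbf 1_{G_j}}{nL}.$$
These vectors are coordinatewise nondecreasing in the lexicographic order of $(\ell,j)$. By Claim 5.2, the maxima $P^*_{\ell,j}$ are nondecreasing too. Put $y=\ell/(nL)$. We show that for $j<J$,
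$$P^*_{\ell,j+1}-P^*_{\ell,j}\ge y/8. \tag{5}$$

Let $s$ maximize the potential for the equal mixture of $c^{\ell,j}$ and $c^{\ell,j+1}$. Let $w\le v$ be the random score vectors of these two users at $s$. The mixture has $\mathrm{OPT}=y$, because $n\ge2^J$ producers can cover all its features. Since $s$ is an NE, the nonnegative losses $\lambda=y-\mathbb EW(w)$ and $\lambda'=y-\mathbb EW(v)$ satisfy $\lambda+\lambda'\le2\delta y$.

Let $\mu_i\in[0,1]$ be the mass of $s_i$ on $G_j$. Then $y-w_i\ge(y/\ell)(1-\mu_i)$, and so
$$y-W(w)\ge\sum_ip_i(w)(y-w_i)\ge\frac1\ell\sum_i(1-\mu_i)g_i(w).$$
Given $G_{j+1}$, the vector $v$ is fixed and $G_j$ is a uniformly random half of $G_{j+1}$. Thus $\mathbb E[\mu_i\mid G_{j+1}]\le\frac12$. By (4),
$$\mathbb E[\Phi(v)-\Phi(w)]\ge\mathbb E\sum_i(1-\mu_i)\big(g_i(v)-g_i(w)\big)\ge\frac{y-\lambda'}2-\ell\lambda\ge\frac y2-2\delta Ly=\frac y4 .$$
Hence $P_{\ell,j+1}(s)$ exceeds the mixture's maximum potential by at least $y/8$. That maximum is at least $P^*_{\ell,j}$, because $\Phi$ is nondecreasing. This proves (5).

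Summing (5) over $\ell$ and $j$ gives
$$P^*_{L,J}\ge\frac{J(L+1)}{16n}>\frac\Lambda n .$$
But all scores are at most $1/n$, so Claim 3.8 gives $P^*_{L,J}\le H_n/n\le\Lambda/n$, a contradiction. Therefore $\mathrm{PoA}_d(p)\ge1+\delta\ge1+J/(128\Lambda)$. Part (a) follows from $J\ge\frac12\log_2m$. ∎

**Proof of (b)** We may assume that $\alpha=1/\mathrm{PoA}_d(p)$ is positive. Put $b=2\ln\ln R\ge1$, and define
$$a_r=\frac{1}{n\,(b+\ln(rn/m))}\quad(r=1,\dots,m),\qquad \Gamma=\sum_{r=1}^m\frac{a_r}r .$$
Comparison with an integral gives
$$n\Gamma\ge\ln\frac{b+\ln n}{b+\ln(n/m)}\ge\ln\frac Rb>0. \tag{6}$$

For rational $t\in[0,1]$, form a random user $c^t$ as follows. Place $a_1,\dots,a_m$ on $m$ fixed features in uniformly random order. Then keep each weight independently with probability $t$, and set the others to zero. Since $n\ge m$,
$$\mathrm{OPT}_t=\sum_ra_r\,t(1-t)^{r-1},\qquad\text{so}\qquad\int_0^1\frac{\mathrm{OPT}_t}{t}\,dt=\Gamma ,$$
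where we extend this polynomial to all real $t$.

Let $t<t'$, and let $s$ maximize $P_t$. We can obtain $c^t$ from $c^{t'}$ by deleting each weight with probability $1-t/t'$. By linearity, each score then loses that fraction in conditional expectation. So (3) gives
$$P^*_{t'}-P^*_t\ge P_{t'}(s)-P_t(s)\ge(1-t/t')\,U_{t'}(s).$$
The two users differ with probability at most $m(t'-t)$, and $0\le W\le1$. Since $s$ is an NE for $c^t$,
$$U_{t'}(s)\ge U_t(s)-m(t'-t)\ge\alpha\,\mathrm{OPT}_t-m(t'-t).$$
Summing along the grid $t=j/T$ gives
$$P_1^*\ge\sum_{j=0}^{T-1}\frac{\alpha\,\mathrm{OPT}_{j/T}-m/T}{j+1}.$$
As $T\to\infty$, the right side tends to $\alpha\Gamma$. Hence $P_1^*\ge\alpha\Gamma$.

We now bound $P_1^*$ from above. Let $\varphi(x)=\mathbb E(xZ_1-1/n)^+$, which equals $xe^{-1/(nx)}$ for $x>0$. By Claim 3.8,
$$\Phi(v)\le\Phi_E(v)\le\frac1n+\sum_i\varphi(v_i).$$
The function $\varphi$ is convex with $\varphi(0)=0$, and each of the $m$ weights of $c^1$ is uniform on $\{a_1,\dots,a_m\}$. So for every $s_i\in\mathcal S$,
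$$\mathbb E\,\varphi(s_i^\top c^1)\le\frac1m\sum_r\varphi(a_r)=\frac1m\sum_ra_r\,e^{-b}\frac{m}{rn}=\frac{e^{-b}\Gamma}{n}.$$
Therefore $\alpha\Gamma\le1/n+e^{-b}\Gamma$. Put $x=\ln(R/b)\le\ln R$. By (6) and $e^{-b}=(\ln R)^{-2}$, we get $\alpha\le1/x+1/x^2$. Hence $1/\alpha\ge x-1$, which is (b). ∎

## 6 Conclusion

Among regular serving rules, equilibria of engagement games are guaranteed exactly when the rule has a potential. If the platform must also serve positive-score content whenever it can, only the exponential rule remains. That rule needs one random draw per producer, makes improvement dynamics on the basis converge, and is asymptotically efficient when $d=n^{o(1)}$. The tension between welfare and stability observed by Acharya et al. is unavoidable for regular rules in the worst case, and Theorem 5.1 gives its order.

**Limitations** Our rules see one user's scores at a time. Stability is required for all populations and dimensions, so a rule tailored to a known population, or stable only in one small dimension, could do better. The lower bounds concern the worst equilibrium. We prove them for potential maximizers and do not show that every equilibrium is inefficient. The polynomial bound on moves in Theorem 3.3 applies only to moves with a minimum gain. Finally, the rule in Theorem 5.1(c) often serves nothing, and its advantage over the exponential rule is asymptotic.

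## A Omitted Proofs

We write $g_i^E$ and $W_E$ for the payoffs and user utility under the exponential rule. We use Rényi's (1953) representation: the maximum of $N$ independent standard exponentials has the distribution of $\sum_{j=1}^NZ_j/j$.

### A.1 Proof of Theorem 4.1

**A deviation inequality** By convexity and monotonicity, $\mathrm{OPT}$ is attained on $\mathcal B^n$. So there is a set $F$ of $m$ features for which $y_k=\max_{f\in F}c_k(f)$ satisfies $\sum_ky_k=\mathrm{OPT}$. At a CCE, no producer gains by moving to a uniformly random feature of $F$. Summing over producers gives, for any rule,
$$\mathbb EU\ge\frac1m\sum_i\sum_k\mathbb E\,g_i(y_k,v^k_{-i}). \tag{7}$$
For greedy serving, $g_i(y,v_{-i})\ge y-W(v)$. Then (7) gives $\mathbb EU\ge\frac n{n+m}\mathrm{OPT}$, as stated in Section 4.

**Claim A.1.** $\Phi_E(v)\le\Lambda\,W_E(v)$.

*Proof.* Assume $v\ne0$, write $p_i=p_i^E(v)$, and sum only over $i$ with $v_i>0$. Let $I_i$ be the indicator that $i$ is served. For $t=\ln(1/p_i)$, the inequality $Z_iI_i\le tI_i+(Z_i-t)^+$ gives $\mathbb E[Z_iI_i]\le p_i(1+\ln(1/p_i))$. Hence
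$$\Phi_E(v)\le\sum_ip_iv_i\Big(1+\ln\frac1{p_i}\Big).$$
By anonymity and monotonicity, $v_i\ge v_j$ implies $p_i\ge p_j$. Thus $v_i$ and $\ln(1/p_i)$ are oppositely ordered. Chebyshev's association inequality for the distribution $p$ bounds the last sum by
$$W_E(v)\Big(1+\sum_ip_i\ln\frac1{p_i}\Big)\le W_E(v)(1+\ln n).\qquad∎$$

**Upper bounds** Let $\rho=\mathbb EU/\mathrm{OPT}$ at a CCE. For $y>0$, Jensen's inequality and Claim A.1 give
$$g_i^E(y,v_{-i})=y\,\mathbb Ee^{-M_{-i}/y}\ge ye^{-\Phi_E(v)/y}\ge ye^{-\Lambda W_E(v)/y}.$$
Insert this in (7). Apply Jensen's inequality again, over the CCE and over the users with $y_k>0$, weighted by $y_k/\mathrm{OPT}$. We obtain
$$\rho\ge\frac nm\,e^{-\Lambda\rho}. \tag{8}$$
Taking logarithms and using $\ln\rho\le\rho-1$ gives $(1+\Lambda)\rho\ge\ln(en/m)$. This is the first bound.

Let $\omega$ be the inverse of $x\mapsto xe^x$ on $[0,\infty)$. Then (8) also gives $\rho\ge\omega(\Lambda n/m)/\Lambda$.

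**Lower bound** Let $\varepsilon\in(0,1]$ solve $\varepsilon n^{\varepsilon}=n/(m-1)$. Take the $m-1$ normalized users $c_k=(\varepsilon e_1+e_k)/2$, for $k=2,\dots,m$. If all producers play $e_1$, each earns $(m-1)\varepsilon/(2n)=n^{-\varepsilon}/2$. By Rényi's representation and Bernoulli's inequality, moving to one of $e_2,\dots,e_m$ earns
$$\frac12\prod_{j=1}^{n-1}\Big(1+\frac\varepsilon j\Big)^{-1}\le\frac12\prod_{j=1}^{n-1}\Big(1+\frac1j\Big)^{-\varepsilon}=\frac{n^{-\varepsilon}}2 .$$
Other features earn nothing. By Theorem 3.3(c), the profile is a pure NE. Its welfare ratio is
$$\frac U{\mathrm{OPT}}=\varepsilon=\frac{\omega\big((n\ln n)/(m-1)\big)}{\ln n}.$$

In both bounds, the argument of $\omega$ is at least $\ln n$ and within an absolute constant factor of $(n\ln n)/m$. Since $\omega(x)\sim\ln x$ and $\Lambda\sim\ln n$, the asymptotic formula follows, uniformly in $d$. ∎

### A.2 Proof of Theorem 5.1(c)

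**The rule** Let $v_{(1)}\ge\dots\ge v_{(n)}$ be the sorted scores, and recall that $M=\max_iv_iZ_i$. Set
$$N=\lfloor n/m\rfloor,\qquad \kappa=\sqrt{5+\ln R},\qquad D=\kappa^2+\kappa .$$
Define
$$\Psi(v)=\mathbb E\sum_{r=1}^n\frac{\max\{v_{(r)},M/\Lambda\}}{\max\{r,N\}},\qquad A(v)=\frac1N\sum_{r=1}^Nv_{(r)},\qquad \Phi=\frac{\Psi+\kappa A+\Phi_E}{D}.$$
Write $\Delta_if(v)=f(v)-f(0,v_{-i})$. Our rule is $p_i(v)=\Delta_i\Phi(v)/v_i$ if $v_i>0$, and $p_i(v)=0$ otherwise. We check that it is regular, that its probabilities sum to at most one, and that its equilibria are efficient.

**Regularity** The functions $\Psi$ and $A$ are symmetric, continuous and nondecreasing. They are also convex, because a sum of sorted values with nonincreasing nonnegative weights is the maximum of the corresponding sums over all orderings. Hence $\Delta_i\Psi/v_i$ and $\Delta_iA/v_i$ are nonnegative and nondecreasing in $v_i$.

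If $z$ is the $N$-th largest entry of $v_{-i}$, then
$$\Delta_iA(v)=(v_i-z)^+/N, \tag{9}$$
which is nonincreasing in $v_{-i}$.

For $\Psi$, let $h(j)=\sum_{r\le\min\{j,n\}}1/\max\{r,N\}$. This function is nondecreasing and concave on the nonnegative integers. For $x>0$, put $\chi_j(x)=n$ if $v_jZ_j>\Lambda x$, and $\chi_j(x)=\mathbf 1[v_j>x]$ otherwise. Integrating over level sets gives
$$\Psi(v)=\mathbb E\int_0^\infty h\Big(\sum_j\chi_j(x)\Big)\,dx. \tag{10}$$
Each $\chi_j(x)$ is nondecreasing in $v_j$ and vanishes at $v_j=0$. By concavity of $h$, $\Delta_i\Psi$ is nonincreasing in $v_{-i}$. The term $\Phi_E$ supplies the strict inequalities in Assumption 3.1.

**Feasibility** Let $\nu_x=|\{j:v_j>x\}|$. Setting $v_i$ to zero lowers the integrand in (10) by:

- zero, if $x<M_{-i}/\Lambda$;
- at most $h(n)\le\Lambda$, if $M_{-i}/\Lambda\le x<M/\Lambda$;
- exactly $\mathbf 1[v_i>x]/\max\{\nu_x,N\}$, if $x\ge M/\Lambda$.

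Therefore
$$\Delta_i\Psi(v)=\xi_i+\mathbb E\int_{M/\Lambda}^\infty\frac{\mathbf 1[v_i>x]}{\max\{\nu_x,N\}}\,dx,\qquad 0\le\xi_i\le\mathbb E[M-M_{-i}]=g_i^E(v). \tag{11}$$

Divide (11) by $v_i$ and sum over $i$ with $v_i>0$. The terms $\xi_i$ contribute at most $1$. The range $x\ge v_{(N)}$ involves fewer than $N$ producers, each contributing at most $1/N$, so it also contributes at most $1$.

The range $x<v_{(N)}$ is empty unless $v_{(N)}>0$. On it, the summed integrand is at most $1/x$. It contributes at most
$$\mathbb E\ln^+\frac{\Lambda v_{(N)}}M\le\mathbb E\ln^+\frac\Lambda{Z^*},$$
where $Z^*$ is the largest $Z_j$ among the $N$ highest-scoring producers. By Rényi's representation, $Z^*/H_N$ is distributed as a convex combination of standard exponentials. The function $z\mapsto\ln^+(\Lambda/z)$ is convex, so
$$\mathbb E\ln^+\frac\Lambda{Z^*}\le\mathbb E\ln^+\frac{\Lambda}{H_NZ_1}\le\ln\frac\Lambda{H_N}+\int_0^1\ln\frac1z\,dz\le\ln(2R)+1 .$$
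The last step uses $\ln(en/m)\le1+\ln(N+1)\le2H_N$.

By (9), at most $N$ producers have $\Delta_iA>0$, and so $\sum_i\Delta_iA/v_i\le1$. Also $\sum_i\Delta_i\Phi_E/v_i\le1$. Altogether,
$$D\sum_ip_i(v)\le\big(3+\ln(2R)\big)+\kappa+1\le D .$$
Thus $p$ is a regular potential rule, and it is stable by Theorem 3.3.

**Welfare** We have $\nu_x\ge N$ for $x<v_{(N)}$. Summing (11) over $i$ and using Claim A.1 gives
$$\sum_i\Delta_i\Psi(v)\ge\mathbb E\Big(v_{(N)}-\frac M\Lambda\Big)^+\ge v_{(N)}-W_E(v).$$
Adding the payoffs from $\Phi_E$ gives $D\,W(v)\ge v_{(N)}$. By (9), for every $y\in[0,1]$,
$$g_i(y,v_{-i})\ge\frac{\kappa}{DN}\big(y-v_{(N)}\big)^+\ge\frac{\kappa}{DN}\big(y-D\,W(v)\big)^+ .$$
Insert this in (7) and use $n/m\ge N$. Every CCE then satisfies
$$\mathbb EU\ge\frac\kappa D\big(\mathrm{OPT}-D\,\mathbb EU\big).$$
Hence $\mathrm{OPT}/\mathbb EU\le D(1+\kappa)/\kappa=(1+\kappa)^2$. ∎
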